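# On the Optimal Constant in the Rademacher Complexity of Linear Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Frank and Mohri bounded the empirical Rademacher complexity of linear predictors with $\|\mathbf w\|_p\le W$ by a constant times $\frac Wm\|\mathbf X^\top\|_{2,p^*}$. We study the best constant for $m$ points in dimension $d$. For $1\le p\le 3/2$, we show that it equals a truncated binomial moment, up to a relative error $O(1/\log d)$ that is uniform in $p$ and $m$. For $3/2<p<2$ and every $m$ above an absolute threshold, we find it up to a relative error $O(1/d)$, and exactly if $d\ge 2^{m-1}$. For this, we determine the sharp $m$-term Khintchine inequality for exponents between 2 and 3 and all such $m$. Its extremizers depend on the parity of $m$.

## 1 Introduction

Support vector machines, logistic regression and the Lasso all select a linear predictor under a norm constraint. Their margin guarantees are expressed through the empirical Rademacher complexity of the constrained class, so the constant in a bound on this complexity passes directly into the guarantee.

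Awasthi et al. (2020) gave such a bound for every $\ell_p$ constraint. Their constant is $\sqrt{2\log(2d)}$ for $p=1$, a Gaussian moment for $1<p\le2$, and $1$ for $p\ge2$. It ignores the sample size and diverges as $p\downarrow1$. They asked whether a constant depending on the dimension, or on its relation to the sample size, could be much smaller.

This note answers the question with upper and lower bounds whose ratio tends to one as $d\to\infty$, uniformly in the other parameters. The harder range is $3/2<p<2$. There we must maximize the $q$-th moment of a normalized sum of $m$ weighted signs, for $2<q<3$. The maximum is classical for $q\ge3$ (Eaton, 1970; Komorowski, 1988), and Jakimiuk (2026) notes that it is unclear whether equal weights remain optimal below 3. We solve the problem for all $m$ above a threshold independent of $q$.

Section 2 fixes notation and recalls the results we use. Section 3 states the bounds and compares them with earlier ones. The upper bounds are proved in Appendix A, the lower bounds in Appendix B, and their consequences in Appendix C.

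## 2 Preliminaries

Write $q=p^*$ for the conjugate of $p$, and let $\mathcal F_p=\{\mathbf x\mapsto\mathbf w\cdot\mathbf x:\|\mathbf w\|_p\le W\}$. A sample $\mathscr S$ of $m$ points in $\mathbb R^d$ forms the columns of a $d\times m$ matrix $\mathbf X$. The group norm $\|\mathbf X^\top\|_{2,q}$ is the $\ell_q$ norm of the Euclidean lengths of the rows of $\mathbf X$. With $\boldsymbol\sigma$ uniform on $\{-1,1\}^m$, duality gives
$$\widehat{\mathfrak R}_{\mathscr S}(\mathcal F_p)=\mathbb E\sup_{f\in\mathcal F_p}\frac1m\sum_{i=1}^m\sigma_if(\mathbf x_i)=\frac Wm\,\mathbb E\|\mathbf X\boldsymbol\sigma\|_q .$$
We define $K_p(m,d)$ as the smallest number such that every such sample satisfies
$$\widehat{\mathfrak R}_{\mathscr S}(\mathcal F_p)\le K_p(m,d)\,\frac Wm\,\|\mathbf X^\top\|_{2,q}.$$
For $p\ge2$, the known constant 1 is attained by a sample with one nonzero point. We therefore take $1\le p<2$.

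For a random variable, $\|\cdot\|_q$ is the $L_q$ norm. Let $\gamma_q$ be the $L_q$ norm of a standard Gaussian, and set
$$S_m=\frac{\sigma_1+\dots+\sigma_m}{\sqrt m},\qquad b_m(q)=\|S_m\|_q,\qquad B_m(q)=\max_{\mathbf a\in\mathbb R^m,\ \|\mathbf a\|_2=1}\|\mathbf a\cdot\boldsymbol\sigma\|_q .$$
A unit vector is *$k$-flat* if it has exactly $k$ nonzero entries, all of the same modulus. For $d\ge2$, define a binomial quantile and a truncated moment by
$$\tau=\max\{t:\mathbb P(|S_m|\ge t)\ge1/d\}>0,\qquad T_q(m,d)=\big\|\min(|S_m|,\tau)\big\|_q .$$

We use three published results.

**(E)** (Eaton, 1970; see Jakimiuk, 2026, Proposition 1.1.) If $f$ is even and $f''$ is convex, then $\mathbb Ef(\mathbf a\cdot\boldsymbol\sigma)\le\mathbb Ef(S_m)$ for every unit vector $\mathbf a\in\mathbb R^m$.

**(H)** (Haagerup, 1981; see also Mordhorst, 2017.) For $2<q<3$ and $s\ge\sqrt2$,
$$\int_0^\infty\big(|\cos u|^s-e^{-su^2/2}\big)u^{-q-1}du\le0.$$

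**(B)** (Bonami, 1970.) For $1<q\le r<\infty$, $\ \|\mathbf a\cdot\boldsymbol\sigma\|_r\le\sqrt{(r-1)/(q-1)}\,\|\mathbf a\cdot\boldsymbol\sigma\|_q$.

## 3 Optimal Constants for Linear Hypothesis Sets

We first state the upper bounds.

**Theorem 1.** *There is an absolute constant $m_0$ for which the following holds.*

*(a) For $1\le p<2$, every sample satisfies $\widehat{\mathfrak R}_{\mathscr S}(\mathcal F_p)\le B_m(q)\frac Wm\|\mathbf X^\top\|_{2,q}$, and*
$$B_m(q)=\begin{cases}b_m(q)&\text{if }q\ge3,\\ b_m(q)&\text{if }2<q<3\text{ and }m\ge m_0\text{ is even},\\ \max\{b_{m-1}(q),b_m(q)\}&\text{if }2<q<3\text{ and }m\ge m_0\text{ is odd}.\end{cases}$$
*In the second case, every maximizer defining $B_m(q)$ is $m$-flat. In the third, every maximizer is $m$-flat or $(m-1)$-flat.*

*(b) For $1\le p\le3/2$, all $m\ge1$ and all $d\ge2$, every sample satisfies*
$$\widehat{\mathfrak R}_{\mathscr S}(\mathcal F_p)\le\Big(1+\frac5{\tau^2}\Big)T_q(m,d)\,\frac Wm\|\mathbf X^\top\|_{2,q}.$$

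The formula for $q\ge3$ in (a) is due to Eaton and Komorowski. The other two cases and part (b) are, to our knowledge, new. The next theorem shows that both parts are sharp.

**Theorem 2.** *Let $1\le p<2$ and $m\ge1$.*

*(a) If $d\ge2^{m-1}$, then $K_p(m,d)=B_m(q)$. If $p>1$, then $K_p(m,d)\ge B_m(q)/(1+3^q/d)$ for every $d$.*

*(b) If $p\le3/2$ and $d\ge2$, then $K_p(m,d)\ge(1-80/\tau^2)\,T_q(m,d)$.*

Together, the theorems give the following description.

**Corollary 3.** *As $d\to\infty$, with absolute implied constants,*
$$K_p(m,d)=\begin{cases}\big(1+O(1/\log d)\big)\,T_q(m,d)&\text{if }1\le p\le\frac32,\ m\ge1,\\[2pt] \big(1+O(1/d)\big)\max\{b_{m-1}(q),b_m(q)\}&\text{if }\frac32<p<2,\ m\ge m_0 .\end{cases}$$
*Both error terms vanish when $d\ge2^{m-1}$.*

### 3.1 Discussion

These results say when a smaller constant is available. For fixed $p>1$, Theorems 1(a) and 2(a) and the central limit theorem give $K_p(m,d)\to\gamma_q$ whenever $m,d\to\infty$, at any relative rate. No relation between a growing $m$ and a growing $d$ can then save a constant factor.

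The situation changes when $q$ is large compared with $\log d$ or $m$. Appendix C shows that
$$\tfrac18\min\{m,\lfloor\log_{11}d\rfloor\}\le\tau^2\le\min\{m,2\log(2d)\}.\tag{1}$$
Since $T_q\le\tau$ and $\gamma_q\ge\sqrt{q/e}$, the gain over $\gamma_q$ is unbounded in this regime. At $p=1$ we have $T_\infty=\tau$. Thus the order $\sqrt{\log d}$ is necessary for all large $d\le2^m$, including $d=m$.

For odd $m$, each candidate in Theorem 1(a) is sometimes the winner.

**Proposition 4.** *Let $m\to\infty$ through odd integers, and let $q=q_m\in(2,3)$ satisfy $(3-q)\log m\to c\in[0,\infty]$. Then eventually $b_m(q)>b_{m-1}(q)$ if $c<\log4$, and $b_m(q)<b_{m-1}(q)$ if $c>\log4$.*

In particular, for fixed $q\in(2,3)$, equal weights fail to be optimal for every large odd $m$.

We have not computed $m_0$. For $3/2<p<2$ and $m<m_0$, our bounds still identify $K_p(m,d)$ with $B_m(q)$ up to a relative error $O(1/d)$, but we do not evaluate $B_m(q)$. The constants 5 and 80 are not optimized.

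### 3.2 Comparison with Previous Work

Theorem 1 of Awasthi et al. (2020), which improves on Kakade et al. (2008), states that $K_p\le\gamma_q$ for $1<p\le2$ and $K_1\le\sqrt{2\log(2d)}$. A standard change of exponent (see Dümbgen et al., 2010) turns Theorem 1(a) into a single bound that is never worse than either. For moderate $d$, it can also be smaller than the bound of Theorem 1(b).

**Proposition 5.** *For $1\le p<2$ and $d\ge2$,*
$$K_p(m,d)\le\min_{2\le r\le q}d^{1/r-1/q}B_m(r)\le\min\big\{\gamma_q,\sqrt{2\log(2d)}\big\}.$$

The order of magnitude $\sqrt{\min\{q,m,\log(2d)\}}$ of $K_p(m,d)$ is folklore. For an individual matrix, Bednorz and Latała (2014) characterize $\mathbb E\|\mathbf X\boldsymbol\sigma\|_q$ up to a universal factor. Neither fact gives the leading constant. For $p=1$, the inequality of Chang (2026) implies
$$K_1(m,d)\ge\min\Big\{\tfrac{255}{256}\sqrt m,\ \sqrt{\log(2d)/(2\log2)}\Big\}.$$
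For large $m$ this leaves a factor $2\sqrt{\log2}$ to the known upper bound. Corollary 3 closes the gap as $d\to\infty$, for every $m$.

Truncation at the $1/d$ quantile was used by Lytova and Tikhomirov (2019) for $\ell_q$ norms of vectors with independent Gaussian coordinates. Our coordinates are dependent and have arbitrary weights. We handle them with cubic test functions, an idea of Eaton (1974).

For the scalar problem, Haagerup (1981) proved $\sup_mB_m(q)=\gamma_q$. The fixed-$m$ refinements of Jakimiuk (2026) and Gao and Qian (2026) require $q\ge3$. Our proof starts from Haagerup's integral representation and his use of the arithmetic–geometric mean (AM–GM) inequality. The new step is to keep the loss in that inequality and weigh it against the concavity of the resulting bound.

## 4 Conclusion

We determined the best constant in the group-norm bound for linear hypothesis sets, with a relative error that vanishes as the dimension grows and is zero for $d\ge2^{m-1}$. The description is explicit except when $3/2<p<2$ and $m<m_0$. Whether the formula for $B_m(q)$ extends to those finitely many sample sizes is left open.

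## Appendix A. Proof of Theorem 1

On $\mathbb R^d$ we have $\|\cdot\|_\infty\le\|\cdot\|_q\le d^{1/q}\|\cdot\|_\infty$. All our statements for $p=1$ therefore follow by letting $q\to\infty$, and we assume $q<\infty$ in Appendices A and B.

### A.1 Part (a), reduction to an integral

As in Awasthi et al. (2020), Jensen's inequality gives
$$\mathbb E\|\mathbf X\boldsymbol\sigma\|_q\le\Big(\sum_j\mathbb E|(\mathbf X\boldsymbol\sigma)_j|^q\Big)^{1/q}\le B_m(q)\|\mathbf X^\top\|_{2,q}.\tag{2}$$
For $q\ge3$, (E) gives $B_m(q)=b_m(q)$. It remains to find the maximizers for $2<q<3$.

Let $\mathbf a$ be a unit vector. We may assume $0\le a_1\le\dots\le a_m$. Put $y_i=a_i^2$ and
$$\psi_y(t)=|\cos(\sqrt y\,t)|^{1/y},\quad\psi_0(t)=e^{-t^2/2},\quad\phi(t)=\prod_i\cos(a_it),\quad\Phi(t)=\sum_iy_i\psi_{y_i}(t).$$
Weighted AM–GM gives $|\phi|\le\Phi$. For $q\in[2,3]$ define
$$J(\mathbf a)=\int_0^\infty\frac{\phi-\psi_0}{t^{q+1}}dt,\qquad G(y)=\int_0^\infty\frac{\psi_y-\psi_0}{t^{q+1}}dt,\qquad D(\mathbf a)=\int_0^\infty\frac{\Phi-\phi}{t^{q+1}}dt\ge0 .$$
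With $H(y)=yG(y)$, we have the identity
$$J(\mathbf a)=\sum_iH(y_i)-D(\mathbf a).\tag{3}$$
Since $|\psi_y(t)-\psi_0(t)|\le C\min(t^4,1)$, the function $G$ is jointly continuous in $(y,q)\in[0,1]\times[2,3]$.

For $2<q\le3$, scaling shows that $|z|^q=c_q\int_0^\infty(\cos tz-1+t^2z^2/2)\,t^{-q-1}dt$ with $c_q>0$. Hence
$$\mathbb E|\mathbf a\cdot\boldsymbol\sigma|^q=\gamma_q^q+c_qJ(\mathbf a),\tag{4}$$
and our task is to maximize $J$. Write $J_k$ for its value at a $k$-flat vector. For even $k$ we have $D=0$ there, so $J_k=G(1/k)$.

### A.2 Part (a), three lemmas

Let $A=\frac1{12}\int_0^\infty t^{3-q}e^{-t^2/2}dt$. This is continuous and positive for $q\in[2,3]$, and equals $\sqrt{2\pi}/24$ at $q=3$.

**Lemma 6.** *As $y\downarrow0$, uniformly in $q\in[2,3]$,*
$$G(y)=-Ay+O(y^{3/2}),\qquad H'(y)=-2Ay+O(y^{3/2}),\qquad H''(y)=-2A+O(y^{1/2}).$$

*Proof.* With $s=1/y$,
$$G(y)=s^{-q/2}\int_0^\infty\big(|\cos u|^s-e^{-su^2/2}\big)u^{-q-1}du.\tag{5}$$
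The right side is analytic for $\operatorname{Re}s>0$. Let $|\arg s|\le\pi/3$ and $r=\operatorname{Re}s\ge1$, so that $|s|\le2r$.

On $[0,1]$, write $-\log\cos u=u^2/2+\epsilon(u)$, where $0\le\epsilon(u)=u^4/12+O(u^6)$. Since $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$,
$$\cos^su-e^{-su^2/2}=-\tfrac1{12}su^4e^{-su^2/2}+O\big((ru^6+r^2u^8)e^{-ru^2/2}\big).$$
So $[0,1]$ contributes $-As^{q/2-1}+O(r^{q/2-2})$ to the integral in (5). The rest contributes $O(r^{-1/2})$, because $|\cos u|^r$ has integral at most $\sqrt{2\pi/r}$ over a period.

Thus $G(y)=-Ay+O(|y|^{3/2})$ for small complex $y$ with $|\arg y|\le\pi/3$. For real $y$, Cauchy's estimates on the disc $|z-y|\le y/2$ give the bounds on the derivatives. ∎

**Lemma 7.** *For every $q\in[2,3]$, $G(y)<0$ if $0<y\le1/4$ or $y=1/2$.*

*Proof.* For $q>2$, (4) gives
$$c_qG(1/2)=2^{q/2}\pi^{-1/2}\big[\Gamma(\tfrac32)-\Gamma(\tfrac{q+1}2)\big]<0,$$
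since $\Gamma'>0$ on $[3/2,\infty)$. As $q\downarrow2$ we have $c_q\sim2(q-2)$. So at $q=2$, $G(1/2)=-\Gamma'(3/2)/(2\sqrt\pi)<0$.

Now let $s=1/y\ge4$. On $[0,\pi/2]$ we have $\cos u\le e^{-u^2/2-u^4/12}$. Hence the integral in (5) is at most $(\pi/2)^{2-q}(I_+-I_-)$, where
$$I_-=\int_0^{\pi/2}\frac{e^{-su^2/2}(1-e^{-su^4/12})}{u^3}du,\qquad I_+=\int_{\pi/2}^\infty\frac{|\cos u|^s}{u^3}du .$$
Using $1-e^{-z}\ge ze^{-z/2}$ and $\frac12+\frac{u^2}{24}\le0.61$, we get
$$I_-\ge\frac s{12}\int_0^{\pi/2}ue^{-0.61su^2}du\ge\frac{1-e^{-6}}{14.64}>0.068 .$$

Next, $I_+=\int_{-\pi/2}^{\pi/2}h(v)\cos^sv\,dv$, where $h$ is the even part of $\sum_{j\ge1}(j\pi+v)^{-3}$. The function $h$ is a power series in $v^2$ with positive coefficients, so it is convex in $v^2$. Its endpoint values are $h(0)=\zeta(3)/\pi^3$ and $h(\pi/2)=(7\zeta(3)-4)/\pi^3$. Therefore $h(v)\le0.039+0.043v^2$, and
$$I_+\le\sqrt{2\pi/s}\,(0.039+0.043/s)<0.063<I_- .\qquad∎$$

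**Lemma 8.** *Along any sequence of unit vectors $\mathbf a$ and exponents $q\in(2,3)$ with $\liminf J(\mathbf a)\ge0$, we have $\max_iy_i\to0$.*

*Proof.* If $\max y_i\ge2^{-1/2}$, then $\mathbb E(\mathbf a\cdot\boldsymbol\sigma)^4=3-2\sum y_i^2\le2$. Hölder's inequality gives $\mathbb E|\mathbf a\cdot\boldsymbol\sigma|^q\le2^{q/2-1}=b_2(q)^q$, that is, $J(\mathbf a)\le G(1/2)$. By Lemma 7 and continuity in $q$, this occurs only finitely often.

So we may assume that all $y_i\le2^{-1/2}$. By (H), every $H(y_i)\le0$. Then (3) forces $D(\mathbf a)\to0$ and $H(\max y_i)\to0$.

Suppose that $\max y_i\to\xi>0$ and $q\to q_0$ along a subsequence. Then $G(\xi)=0$ at $q_0$, so $1/4<\xi\le2^{-1/2}$ and $\xi\ne1/2$. We may also assume that the probability measures placing mass $y_i$ at each point $y_i$ converge weakly. Their limit $\nu$ has an atom at $\xi$.

For $0<t<1$, the map $y\mapsto\log\psi_y(t)$ is continuous and strictly decreasing on $[0,1]$, by the power series of $\log\cos$. Thus
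$$\Phi(t)-\phi(t)\to\int\psi_y(t)\,d\nu(y)-\exp\int\log\psi_y(t)\,d\nu(y).$$
By Jensen's inequality, this limit is positive unless $\nu$ is a point mass. Fatou's lemma and $D\to0$ therefore show that $\nu$ is concentrated at $\xi$.

It follows that the entries $y_i>\xi/2$ tend to $\xi$ and that their sum tends to 1. So $1/\xi$ is an integer, which leaves $\xi=1/3$. Then $\phi(t)\to\cos^3(t/\sqrt3)$, which is negative on an interval. Since $\Phi\ge|\phi|$, this contradicts $D\to0$. ∎

### A.3 Part (a), case $m$ even

Suppose that no $m_0$ exists. Then there is a sequence $m\to\infty$, with exponents $q=q_m\in(2,3)$ and maximizers $\mathbf a\in\mathbb R^m$ that are not of the stated form. All limits below are along this sequence, and we pass to subsequences freely.

We have $J(\mathbf a)\ge J_{2\lfloor m/2\rfloor}\to0$, so Lemma 8 gives $\max y_i\to0$. Set
$$\alpha=A/m^2,\qquad V=\sum_i(my_i-1)^2 .$$
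Expand each term $H(y_i)$ in (3) around $1/m$. The linear terms sum to zero, and Lemma 6 gives
$$J(\mathbf a)=G(1/m)-(1+o(1))\,\alpha V-D(\mathbf a).\tag{6}$$
This expansion holds for any sequence of unit vectors with $\max y_i\to0$.

If $m$ is even, then $J(\mathbf a)\ge J_m=G(1/m)$. Hence $V=0$ for large $m$, so $\mathbf a$ is $m$-flat. This is a contradiction.

### A.4 Part (a), case $m$ odd

**Step 1: the two candidates.** An $(m-1)$-flat vector has $D=0$ and $V=m/(m-1)$. An $m$-flat vector has $V=0$ and
$$D=2\sum_{j\text{ odd}}\int_{|v|\le\pi\sqrt m/2}\frac{\cos^m(v/\sqrt m)}{(j\pi\sqrt m+v)^{q+1}}\,dv=(1+o(1))\,2\lambda\beta$$
by dominated convergence. Here the sums run over positive odd $j$, and
$$\beta=\sqrt{2\pi}\,(\pi\sqrt m)^{-q-1},\qquad\lambda=\sum_{j\text{ odd}}j^{-q-1}\le\tfrac78\zeta(3)<1.06 .$$
Put $\mu=2\lambda\beta/\alpha$. Then
$$J_{m-1}=G(1/m)-(1+o(1))\alpha,\qquad J_m=G(1/m)-(1+o(1))\mu\alpha,\tag{7}$$
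and
$$\mu=C(q)\,m^{(3-q)/2},\qquad C(q)=\frac{2\lambda\sqrt{2\pi}}{\pi^{q+1}A},\qquad C(3)=\frac12 .\tag{8}$$
The last value uses $\lambda=\pi^4/96$ at $q=3$.

The function $C$ is continuous and positive on $[2,3]$. We may thus assume $\mu\to\mu_0\in[1/2,\infty]$, with $q\to3$ whenever $\mu_0<\infty$. Since $\mathbf a$ is a maximizer, (6) and (7) give
$$V+D(\mathbf a)/\alpha\le\min(1,\mu_0)+o(1).\tag{9}$$

Write $a_i=(1+\delta_i)/\sqrt m$, so that $V=\sum\delta_i^2(2+\delta_i)^2$ and $\sum(2\delta_i+\delta_i^2)=0$. For large $m$, (9) implies
$$-1\le\delta_i\le\tfrac12,\qquad\sum_i\delta_i^2\le2,\qquad\sum_ia_i\delta_i=\frac1{2\sqrt m}\sum_i\delta_i^2\to0 .\tag{10}$$

**Step 2: a lower bound on $D$.** Let $\Pi_j=\prod_i\cos(j\pi\delta_i)$. We claim that for each fixed integer $j\ge0$ and real $v$,
$$\phi(j\pi\sqrt m+v)=(-1)^j\prod_i\cos(j\pi\delta_i+a_iv)=(-1)^j\,\Pi_j\,e^{-v^2/2}+o(1).\tag{11}$$
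The first equality holds because $m$ is odd. For the second, at most $2m^{1/4}$ indices have $|\delta_i|>m^{-1/8}$. Their $a_i$ sum to $O(m^{-1/4})$, so deleting $a_iv$ from their factors changes the product by $o(1)$. For the other indices, use
$$\log\cos(z+z')-\log\cos z=-zz'-z'^2/2+O(z^4+z'^4)$$
with $z=j\pi\delta_i$ and $z'=a_iv$. Over these indices, (10) gives $\sum a_i\delta_i\to0$, $\sum a_i^2\to1$ and $\sum(\delta_i^4+a_i^4)\to0$. This proves (11).

We also claim that for each fixed $j\ge1$,
$$\liminf_{L\to\infty}\ \liminf_m\int_{-L}^L\Phi(j\pi\sqrt m+v)\,dv\ge\sqrt{2\pi}.\tag{12}$$
By (10), all but at most $8j^2\pi^2m/L^2$ indices satisfy $|j\pi\sqrt m\,\delta_i|\le L/2$. Uniformly over these indices and $|v|\le L$, we have $my_i\to1$ and
$$\psi_{y_i}(j\pi\sqrt m+v)=\exp\big(-(v+j\pi\sqrt m\,\delta_i)^2/2\big)+o(1).$$
So the inner lower limit is at least $(1-8j^2\pi^2/L^2)\int_{-L/2}^{L/2}e^{-v^2/2}dv$, which proves (12).

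The integrand of $D$ is nonnegative. Restrict it to the windows $|t-j\pi\sqrt m|\le L$ with odd $j\le\ell$, and apply (11) and (12). Let $m$, then $L$, then $\ell$ tend to infinity. Since the series below converges uniformly, we obtain
$$\frac{D(\mathbf a)}\beta\ge\sum_{j\text{ odd}}\frac{1+\Pi_j}{j^{q+1}}-o(1).\tag{13}$$

**Step 3: the maximizer is close to a candidate.** We show that one of the following holds along a subsequence:

- (I) $\delta_1\to-1$ and $\mu_0\ge1$;
- (II) $\sum_i\delta_i^2\to0$ and $\mu_0\le1$.

If $\mu_0=\infty$, then (9) gives $D=o(\beta)$, and (13) gives $\Pi_1\to-1$. Hence $\min_i\cos(\pi\delta_i)\to-1$. Since $\delta_i\in[-1,1/2]$, alternative (I) holds.

If $\mu_0<\infty$, then $q\to3$, and we may replace $q$ by 3 in (13). We use
$$1-\Pi_j\le\sum_i(1-\cos j\pi\delta_i),$$
which follows by induction from $(1-c)(1-c')\ge0$ for $c,c'\in[-1,1]$. We also use the classical Fourier series, valid for $|\delta|\le1$,
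$$\frac{48}{\pi^4}\sum_{j\text{ odd}}\frac{1-\cos j\pi\delta}{j^4}=3\delta^2-2|\delta|^3\le\delta^2(2+\delta)^2-\delta^2(1+\delta)^2 .$$
Put $R=\sum\delta_i^2(1+\delta_i)^2$. Since $2\lambda\to\pi^4/48$, (13) yields $D/\alpha\ge\mu_0(1-V+R)-o(1)$. Inserting this in (9) gives
$$V+\mu_0(1-V)+\mu_0R\le\min(1,\mu_0)+o(1).\tag{14}$$
Because $0\le V\le1+o(1)$, the first two terms sum to at least $\min(1,\mu_0)-o(1)$. Thus $R\to0$, and we may assume that $\delta_1$ tends to $-1$ or to $0$.

If $\delta_1\to-1$, then $V\to1$ and (14) gives $\mu_0\ge1$. If $\delta_1\to0$, then $\sum\delta_i^2\le R/(1+\delta_1)^2\to0$, since $\delta_1$ is the smallest entry. In that case $V\to0$ and (14) gives $\mu_0\le1$.

**Step 4: alternative (I).** Put $n=m-1$ and $\theta=\sqrt m\,a_1\to0$. By Lemma 6, $H$ is nonpositive and strictly concave on a fixed interval $[0,y_0]$. Its tangent at $1/n$ gives
$$\sum_iH(y_i)\le\sum_{i\ge2}H(y_i)\le J_n-y_1H'(1/n)=J_n+(2+o(1))\,\alpha\theta^2 .$$

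Apply AM–GM with weight $y_1$ on the number 1. This gives $\prod_{i\ge2}|\cos a_it|\le y_1+\Phi(t)$, and hence
$$\Phi(t)-\phi(t)\ge(1-|\cos a_1t|)\,\Phi(t)-\theta^2/m .$$
On the window $|t-\pi\sqrt m|\le L$, we have $1-|\cos a_1t|=(1+o(1))\pi^2\theta^2/2$. Integrate over this window and use (12), with $L$ arbitrarily large. For large $m$,
$$D(\mathbf a)\ge(1-o(1))\frac{\pi^2}2\beta\theta^2=(1-o(1))\frac{\pi^2\mu}{4\lambda}\alpha\theta^2\ge2.3\,\alpha\theta^2,$$
since $\mu_0\ge1$ and $\pi^2/4.24>2.32$.

By (3), $J(\mathbf a)\le J_n-(0.3-o(1))\alpha\theta^2$. Maximality forces $\theta=0$. Strict concavity of $H$ then forces $y_2=\dots=y_m$. So $\mathbf a$ is $(m-1)$-flat, a contradiction.

**Step 5: alternative (II).** Here $q\to3$ and, by (8), $m^{(3-q)/2}\to2\mu_0$. Since $\mathbf a$ is not $m$-flat, both $u=a_m+a_1$ and $w=a_m-a_1$ are positive. Also $\sqrt m\,u\to2$ and $\sqrt m\,w\to0$. Write
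$$\phi(t)=\tfrac12(\cos ut+\cos wt)\,\tilde\phi(t),\qquad\tilde\phi(t)=\prod_{1<i<m}\cos a_it .$$
Replacing $(u^2,w^2)$ by $(u^2+\varepsilon,w^2-\varepsilon)$ preserves $\|\mathbf a\|_2$. This is the two-coordinate variation behind (E). The derivative of $J$ at $\varepsilon=0$ must vanish. With $\operatorname{sinc}z=\sin z/z$, this says
$$Q:=m\int_0^\infty(\operatorname{sinc}wt-\operatorname{sinc}ut)\,\tilde\phi(t)\,t^{1-q}dt=0 .$$
Differentiation under the integral is valid because the bracket is $O(\min(t^2,1))$ and $2<q<3$.

Let $Q_j$ be the contribution of the points $t=j\pi\sqrt m+v>0$ with $|v|\le\pi\sqrt m/2$. Fix $j$. For large $m$, all the numbers $z_i=j\pi\delta_i+a_iv$ lie in $[-2,2]$, where $|\cos z|\le e^{-z^2/5}$. Moreover $\sum_iz_i^2\ge v^2/2-1$, and the two omitted indices contribute at most 8 to this sum. Therefore
$$|\tilde\phi(j\pi\sqrt m+v)|\le e^{2-v^2/10}.$$
By (11) and $\Pi_j\to1$, we also have $\tilde\phi(j\pi\sqrt m+v)\to(-1)^je^{-v^2/2}$ for each $v$.

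For $j=0$, the quantity $m(\operatorname{sinc}wt-\operatorname{sinc}ut)$ is $O(t^2)$ and tends to $2t^2/3$. For $j\ge1$, the bracket tends to $1-\operatorname{sinc}(2j\pi)=1$, while $mt^{1-q}$ is bounded on the window and tends to $2\mu_0/(j\pi)^2$. Dominated convergence gives
$$Q_0\to\frac{\sqrt{2\pi}}3,\qquad Q_j\to(-1)^j\frac{2\mu_0\sqrt{2\pi}}{j^2\pi^2}\quad(j\ge1).$$

To sum these limits, use $|\tilde\phi|\le\frac1{m-2}\sum_{1<i<m}|\cos a_it|^{m-2}$. Each function $|\cos a_it|^{m-2}$ has period $\pi/a_i\sim\pi\sqrt m$ and integral $O(1)$ over a period. So $|Q_j|=O(j^{1-q})=O(j^{-3/2})$, uniformly in $j\ge1$ and large $m$. Since $\sum_{j\ge1}(-1)^jj^{-2}=-\pi^2/12$ and $\mu_0\le1$,
$$Q\to\frac{\sqrt{2\pi}}6\,(2-\mu_0)>0 .$$
This contradicts $Q=0$ and completes the proof of part (a). ∎

### A.5 Part (b)

Here $q\ge3$. Write $T=T_q(m,d)$, $N=\sqrt m\,S_m$, $k=\sqrt m\,\tau$ and $\eta=5/(2\tau^2)$. The definition of $\tau$ gives
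$$\mathbb P(|S_m|>\tau)<1/d,\qquad T\ge\tau d^{-1/q}.\tag{15}$$

We first show that
$$\mathbb E(|S_m|-\tau)_+^3\le(\eta\tau)^3\,\mathbb P(|S_m|>\tau).\tag{16}$$
This is trivial if $k=m$. Otherwise, for each value $l\ge k$ of $N$,
$$\frac{\mathbb P(N=l+2)}{\mathbb P(N=l)}=\frac{m-l}{m+l+2}\le\rho:=\frac{m-k}{m+k}.$$
Given $N>k$, the variable $(N-k)/2$ is therefore stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with ratio $\rho$. Hence
$$\mathbb E\big[(N-k)^3\mid N>k\big]\le\frac{8(1+4\rho+\rho^2)}{(1-\rho)^3}=\frac{(m+k)(6m^2-2k^2)}{k^3}\le\frac{12m^3}{k^3}.$$
Since $12<(5/2)^3$, (16) follows by symmetry.

Now scale $\mathbf X$ so that its rows are $r_j\mathbf v_j$, with $\|\mathbf v_j\|_2=1$, $r_j\ge0$ and $\sum r_j^q=1$. Let $Z_j=\mathbf v_j\cdot\boldsymbol\sigma$. The triangle inequality and $\|\cdot\|_{\ell_q}\le\|\cdot\|_{\ell_3}$ give
$$\|\mathbf X\boldsymbol\sigma\|_q\le\Big(\sum_jr_j^q\min(|Z_j|,\tau)^q\Big)^{1/q}+\Big(\sum_jr_j^3(|Z_j|-\tau)_+^3\Big)^{1/3}.$$

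Define $f(z)=|z|^q$ for $|z|\le\tau$, and $f(z)=\tau^q\sum_{i=0}^3\binom qi(|z|/\tau-1)^i$ otherwise. Then $f(z)\ge\min(|z|,\tau)^q$. The function $f''$ is convex, since it is $q(q-1)|z|^{q-2}$ continued by its tangents at $\pm\tau$. The function $(|z|-\tau)_+^3$ also has a convex second derivative. By Jensen's inequality, (E) and $\sum r_j^3\le d^{1-3/q}$,
$$\mathbb E\|\mathbf X\boldsymbol\sigma\|_q\le\big(\mathbb Ef(S_m)\big)^{1/q}+d^{-1/q}\big(d\,\mathbb E(|S_m|-\tau)_+^3\big)^{1/3}.$$

By (15) and (16), the second term is at most $\eta T$. For the first, (16) and Hölder's inequality give
$$\mathbb E\big[f(S_m);|S_m|>\tau\big]\le\mathbb P(|S_m|>\tau)\,\tau^q\sum_{i=0}^3\binom qi\eta^i\le\mathbb P(|S_m|>\tau)\,\tau^q(1+\eta)^q,$$
where the last step is Taylor's formula with $q\ge3$. Thus $\mathbb Ef(S_m)\le(1+\eta)^qT^q$, and $\mathbb E\|\mathbf X\boldsymbol\sigma\|_q\le(1+2\eta)T$. ∎

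## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Let $\mathbf a$ attain $B_m(q)$. If $d\ge2^{m-1}$, take as rows the vectors $(\varepsilon_ia_i)_{i\le m}$ for all sign patterns with $\varepsilon_1=1$, and pad with zero rows. For every $\boldsymbol\sigma$,
$$\|\mathbf X\boldsymbol\sigma\|_q^q=2^{m-1}B_m(q)^q=B_m(q)^q\,\|\mathbf X^\top\|_{2,q}^q .$$
With (2), this gives $K_p(m,d)=B_m(q)$.

For general $d$, take entries $\varepsilon_{ji}a_i$ with independent uniform signs. Then $\|\mathbf X^\top\|_{2,q}=d^{1/q}$. Averaging over the matrix gives
$$K_p(m,d)\ge\mathbb EM,\qquad M=\Big(\frac1d\sum_{j=1}^d|Z_j|^q\Big)^{1/q},\tag{17}$$
where the $Z_j$ are independent copies of $\mathbf a\cdot\boldsymbol\sigma$.

Let $U=(M/B_m(q))^q$. Then $\mathbb EU=1$, and (B) with $r=2q$ gives $\mathbb EU^2\le1+3^q/d$. By Hölder's inequality,
$$\mathbb EU^{1/q}\ge(\mathbb EU^2)^{-(1-1/q)}\ge(1+3^q/d)^{-1}.\qquad∎$$

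### B.2 Part (b)

We keep the notation of A.5, take $\mathbf a$ to be $m$-flat, and may assume $\tau^2>80$. Hoeffding's inequality gives $1/d\le2e^{-\tau^2/2}$. If $q\le\tau^2/8$, then $3^q/d\le2e^{-\tau^2/3}\le3/\tau^2$. The claim then follows from part (a) and $B_m(q)\ge T$.

Let $q>\tau^2/8$. For each value $l\ge2$ of $N$, summing the ratios of consecutive binomial probabilities gives
$$\mathbb P(N\ge l-2)\ge\frac{m+l}{m-l+2}\,\mathbb P(N\ge l)\ge2^{l/m}\,\mathbb P(N\ge l).$$
Fix $z\in[0,1/2]$ and put $t=(1-z)\tau$. Apply this inequality $\lfloor zk/2\rfloor$ times, starting from $l=k$. Every $l$ used is at least $k/2+2$, so
$$d\,\mathbb P(|S_m|\ge t)\ge2^{\lfloor zk/2\rfloor k/(2m)}\ge2^{z\tau^2/4-1/2}.$$

The variables $Y_j=\min(|Z_j|,t)^q$ satisfy
$$\mathbb EY_j\ge(1-z)^qT^q,\qquad\mathbb EY_j^2\le t^q\,\mathbb EY_j\le\frac{(\mathbb EY_j)^2}{\mathbb P(|S_m|\ge t)} .$$
Chebyshev's inequality for their average yields
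$$\mathbb P\big(M<2^{-1/q}(1-z)T\big)\le\frac4{d\,\mathbb P(|S_m|\ge t)}\le6\cdot2^{-z\tau^2/4}.$$
For any $z\in[0,1]$, applying this at $z/2$ bounds the same probability by $6\cdot2^{-z\tau^2/8}$. Integrating over $z\in[0,1]$,
$$\mathbb EM\ge2^{-1/q}\Big(1-\frac{48}{\tau^2\log2}\Big)T\ge\Big(1-\frac6{\tau^2}\Big)\Big(1-\frac{70}{\tau^2}\Big)T .$$
By (17), this proves the claim. ∎

## Appendix C. Proofs of Corollary 3 and Propositions 4 and 5

*Proof of (1).* The upper bound follows from $|S_m|\le\sqrt m$ and Hoeffding's inequality. For the lower bound, let $r=\min\{m,\lfloor\log_{11}d\rfloor\}$, which we may assume is positive. Partition the signs into $r$ blocks, each of size at least $m/(2r)$. By the Paley–Zygmund inequality and symmetry, a block of size $n$ has sum at least $\sqrt n/2$ with probability at least $3/32>1/11$. Hence $\mathbb P(S_m\ge\sqrt{r/8})\ge11^{-r}\ge1/d$. ∎

*Proof of Corollary 3.* Let $q\ge3$. If $d\ge2^{m-1}$, then $\tau=\sqrt m$ and $T_q=b_m(q)=K_p(m,d)$. Otherwise (1) gives $\tau^2\ge\lfloor\log_{11}d\rfloor/8$, and parts (b) of the two theorems apply. For $2<q<3$, use parts (a), together with $3^q\le27$ and $b_{m-1}(q)\le B_m(q)$. ∎

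*Proof of Proposition 4.* Formulas (7) and (8) hold along every sequence of odd $m\to\infty$ and $q\in(2,3)$. They give $\mu\to e^{c/2}/2$. Eventually $J_m>J_{m-1}$ if this limit is below 1, and $J_m<J_{m-1}$ if it is above 1. Now apply (4). ∎

*Proof of Proposition 5.* For $2\le r\le q$, inequality (2) with exponent $r$ and Hölder's inequality give
$$\mathbb E\|\mathbf X\boldsymbol\sigma\|_q\le\mathbb E\|\mathbf X\boldsymbol\sigma\|_r\le B_m(r)\,d^{1/r-1/q}\|\mathbf X^\top\|_{2,q}.$$
For the second inequality, recall that $B_m(r)\le\gamma_r\le\sqrt{(r+1)/e}$ for $r\ge2$ (Haagerup, 1981; Awasthi et al., 2020, Theorem 1). Let $r_0=2\log(2d)$. The choice $r=q$ gives at most $\gamma_q$, which is at most $\sqrt{r_0}$ when $q\le r_0$. When $q>r_0$, the choice $r=r_0$ gives at most $2^{-1/r_0}\sqrt{r_0+1}<\sqrt{r_0}$. ∎
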